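# A Short Proof of the Stability of Empirical Risk Minimization over Donsker Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caponnetto and Rakhlin proved that, over a Donsker class, the functions whose empirical error is within $o(n^{-1/2})$ of the minimum form a set whose diameter vanishes in outer probability. We give a short proof of this theorem, with no boundedness assumption and no measurability condition on the class. The proof rests on the fact that the expected minimum of the empirical error cannot decrease when the sample grows. Two distant almost-minimizers would make it decrease, because one could keep whichever does better on the new points. No coupling and no estimate for Gaussian processes is needed. The central inequality holds for every sample size, and it also gives the rate $n^{-1/4}$ for the exact minimizers over any countable, uniformly bounded Donsker class.

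**Keywords:** empirical risk minimization, almost-minimizers, stability, Donsker classes

## 1. Introduction

Empirical risk minimization (ERM) selects a function with the smallest average loss on a sample. When the expected loss has several minimizers, a small change in the sample might move the solution far away. This possibility has been examined in work on *algorithmic stability* (Kutin and Niyogi, 2002; Rubinstein and Simma, 2010). Caponnetto and Rakhlin (2006) showed that over Donsker classes such jumps become unlikely: all $o(n^{-1/2})$-minimizers of the empirical error are asymptotically close to one another. A non-asymptotic counterpart for least squares over convex classes is due to Kur et al. (2023).

The original proof couples the empirical process to its Gaussian limit by the almost sure representation theorem. It covers the class by small balls and shows, adapting a lemma of Kim and Pollard (1990), that the Gaussian suprema over two distant balls are rarely close. A union bound over pairs of balls completes it.

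Better Gaussian estimates have appeared since (Block et al., 2022, 2024). The closest work to ours is that of Ota (2026), who bounds the diameter of the near-maximizers of a Gaussian process sharply and uniformly in the drift. Ota also notes that a first-moment bound follows from the rotation argument of Chatterjee et al. (2013). Inserting such a bound into the original proof removes the union bound, and this is the shortest route we can assemble from the literature. That route still has two stages: a theorem about the limit process, and a transfer to the empirical process under a drift that changes with $n$.

Our proof works on the sample itself, so there is nothing to transfer. Two of its ideas are borrowed. Testing a near-optimal set against independent noise is the idea of Chatterjee et al. (2013), also used by Ota (2026). Monotonicity of the expected empirical minimum is well known in stochastic programming (Norkin et al., 1998; Mak et al., 1999). Our observation is that this monotonicity, whose proof is one line, can replace Gaussian rotation invariance. To our knowledge the resulting inequality, Lemma 4, is new. The only results we use without proof are the one-dimensional central limit theorem and the textbook characterization of Donsker classes by asymptotic equicontinuity.

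Section 2 fixes notation and recalls standard facts. Section 3 proves the theorem. Section 4 derives a rate from the same inequality, and Section 5 concludes. The Appendix reproves a classical moment bound.

## 2. Notation and Background Results

Let $Z_1,Z_2,\ldots$ be independent with law $P$, defined as the coordinates of a product space, and let $S=(Z_1,\ldots,Z_n)$. Let $\mathcal F$ be a nonempty class of measurable, square integrable real functions. Write
$$P_nf=\frac1n\sum_{i=1}^n f(Z_i),\qquad \nu_n=\sqrt n\,(P_n-P),\qquad \|f\|^2=P(f-Pf)^2 .$$
The class is *$P$-Donsker* if $\nu_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Borel limit. A star denotes outer probability.

**Definition 1** *Let $L_n=\inf_{f\in\mathcal F}P_nf$. For $\xi\ge0$, put*
$$\mathcal M_S^\xi=\{f\in\mathcal F: P_nf\le L_n+\xi\},\qquad \operatorname{diam}\mathcal M_S^\xi=\sup_{f,g\in\mathcal M_S^\xi}\|f-g\| .$$

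A supremum of distances over the empty set is zero. We write $\mathcal M_S^\xi(\mathcal F)$ when the class must be named. For a countable class all the suprema below are measurable, and we set
$$R_n=R_n(\mathcal F)=\mathbb E\sup_{\mathcal F}|\nu_n| .$$

**Proposition 2** *A $P$-Donsker class $\mathcal F$ has the following properties.*

*(i) It is totally bounded for $\|\cdot\|$.*

*(ii) If $\delta_n\downarrow0$, then $\sup\{|\nu_n(f-g)|: f,g\in\mathcal F,\ \|f-g\|\le\delta_n\}\xrightarrow{P^*}0$.*

*(iii) Every countable $\mathcal F_0\subseteq\mathcal F$ satisfies $\sup_nR_n(\mathcal F_0)<\infty$.*

Properties (i) and (ii) are the usual characterization of Donsker classes (van der Vaart and Wellner, 1996, Section 2.1.2). Property (iii) is also standard (see Lemma 2.3.11 there), and is proved in Appendix A.

## 3. Main Result

The following is Theorem 7 of Caponnetto and Rakhlin (2006).

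**Theorem 3** *If $\mathcal F$ is $P$-Donsker and $\xi(n)=o(n^{-1/2})$, then*
$$\operatorname{diam}\mathcal M_S^{\xi(n)}\xrightarrow{P^*}0 .$$

We first bound the diameter in the distance
$$d_m(f,g)=\mathbb E|\nu_m(f-g)| ,$$
which measures how far the fluctuations of $m$ observations separate $f$ from $g$.

**Lemma 4** *Let $\mathcal F$ be countable, with $R_k<\infty$ for every $k$. For all $n,m\ge1$ and $\xi\ge0$,*
$$\mathbb E\sup_{f,g\in\mathcal M_S^\xi}d_m(f,g)\ \le\ \frac{2(n+m)\,\xi}{\sqrt m}+2\sqrt{\frac mn}\,R_n .$$

**Proof** If $\inf_{\mathcal F}Pf=-\infty$, then $\mathcal M_S^\xi$ is almost surely empty and there is nothing to prove. Otherwise every $L_k$ is integrable, since $|L_k-\inf_{\mathcal F}Pf|\le\sup_{\mathcal F}|\nu_k|$. We may assume $\xi>0$, so that $\mathcal M_S^\xi$ is nonempty; the case $\xi=0$ follows by letting $\xi\downarrow0$.

Put $N=n+m$. The measure $P_N$ is the average of the empirical measures of all subsamples of size $n$. An infimum of averages is at least the average of the infima, so
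$$\mathbb EL_N\ge\mathbb EL_n. \tag{1}$$

Let $\nu'_m$ be the empirical process of the new points $Z_{n+1},\ldots,Z_N$. For every $f\in\mathcal F$,
$$NP_Nf=NP_nf-\frac m{\sqrt n}\,\nu_n(f)+\sqrt m\,\nu'_m(f).$$
Fix $S$ and $f,g\in\mathcal M_S^\xi$. Apply this identity to both functions and keep the better bound:
$$NL_N\le N(L_n+\xi)+\frac m{\sqrt n}\sup_{\mathcal F}|\nu_n|+\sqrt m\,\min\{\nu'_m(f),\nu'_m(g)\}.$$
Now integrate over the new points. Since $\nu'_m$ is centered and $\min\{a,b\}=\frac12(a+b)-\frac12|a-b|$, the last minimum has mean $-\frac12d_m(f,g)$. Hence
$$\frac{\sqrt m}2\,d_m(f,g)\le N\big(L_n-\mathbb E[L_N\mid S]\big)+N\xi+\frac m{\sqrt n}\sup_{\mathcal F}|\nu_n| .$$
The right side does not depend on $f$ or $g$. Take the supremum over $f,g\in\mathcal M_S^\xi$, take expectations, and use (1). ∎

The theorem follows by taking $m$ to be a small fraction of $n$.

**Proof [Theorem 3]** *Countable classes.* The variable $\nu_m(f-g)$ has second moment $\|f-g\|^2$ for every $m$. The central limit theorem and uniform integrability therefore give
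$$d_m(f,g)\to\sqrt{2/\pi}\,\|f-g\|\qquad(m\to\infty).$$
The convergence is uniform in $f,g\in\mathcal F$, because $\mathcal F$ is totally bounded and $|d_m(f,g)-d_m(f',g')|\le\|f-f'\|+\|g-g'\|$. Lemma 4 with $m=\lceil tn\rceil$, for fixed $t>0$, now yields
$$\limsup_{n\to\infty}\ \mathbb E\operatorname{diam}\mathcal M_S^{\xi(n)}\le\sqrt{2\pi t}\,\sup_nR_n .$$
By (iii), the right side tends to zero as $t\downarrow0$. Markov's inequality finishes this case.

*Arbitrary classes.* Only measurability remains to be dealt with. By (i) and the identity $\|f\|_{L_2(P)}^2=\|f\|^2+(Pf)^2$, the class is separable in $L_2(P)$. Choose a countable $\mathcal F_0\subseteq\mathcal F$ and maps $\pi_n:\mathcal F\to\mathcal F_0$ with $\|f-\pi_nf\|_{L_2(P)}\le1/n$. By (ii),
$$\sqrt n\,\sup_{f\in\mathcal F}|P_n(f-\pi_nf)|\le n^{-1/2}+\sup_{f\in\mathcal F}|\nu_n(f-\pi_nf)|\xrightarrow{P^*}0 .$$
So there are numbers $\zeta(n)=o(n^{-1/2})$ such that $\sup_f|P_n(f-\pi_nf)|\le\zeta(n)$ outside a set of vanishing outer probability. Outside that set, $\pi_n$ maps $\mathcal M_S^{\xi(n)}(\mathcal F)$ into $\mathcal M_S^{\xi(n)+\zeta(n)}(\mathcal F_0)$, because $\inf_{\mathcal F}P_n\le\inf_{\mathcal F_0}P_n$. Thus
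$$\operatorname{diam}\mathcal M_S^{\xi(n)}(\mathcal F)\le\operatorname{diam}\mathcal M_S^{\xi(n)+\zeta(n)}(\mathcal F_0)+\frac2n ,$$
and the countable case applies to $\mathcal F_0$. ∎

For countable classes the argument gives convergence in mean, and uses only (i) and (iii). The $L_2$ form of the theorem follows as in the original paper.

**Corollary 5** *Under the hypotheses of Theorem 3, the $L_2(P)$ diameter of $\mathcal M_S^{\xi(n)}$ also tends to zero in outer probability.*

**Proof** For $f,g\in\mathcal M_S^{\xi(n)}$,
$$\|f-g\|_{L_2(P)}\le\|f-g\|+|P(f-g)|\le\operatorname{diam}\mathcal M_S^{\xi(n)}+\xi(n)+\frac2{\sqrt n}\sup_{\mathcal F}|\nu_n| .$$
The last supremum converges weakly, so all three terms vanish in outer probability. ∎

## 4. Rates of Decay of the Diameter

Because Lemma 4 holds at every sample size, a rate needs only a quantitative comparison of $d_m$ with $\|\cdot\|$. For bounded functions, a fourth moment provides one.

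**Theorem 6** *Let $\mathcal F$ be a countable class with $|f|\le1$ for all $f\in\mathcal F$. For all $n\ge1$ and $\xi\ge0$,*
$$\mathbb E\operatorname{diam}\mathcal M_S^\xi\le12\sqrt{K\delta},\qquad\text{where } K=\max(1,R_n),\quad\delta=\sqrt n\,\xi+n^{-1/2}.$$

**Proof** The diameter is at most $2$, so we may assume $\delta\le K$. Let $X=\nu_m(f-g)$ and $\sigma=\|f-g\|$. The centered summands of $X$ are bounded by $4$, so $\mathbb EX^4\le3\sigma^4+16\sigma^2/m$. Hölder's inequality gives $\sigma^3\le\mathbb E|X|\,(\mathbb EX^4)^{1/2}$. Together with $\mathbb E|X|\le\sigma$, these imply
$$\|f-g\|\le\sqrt3\,d_m(f,g)+4/\sqrt m .$$
For $m\le n$, Lemma 4 then gives
$$\mathbb E\operatorname{diam}\mathcal M_S^\xi\le\sqrt3\left(4\delta\sqrt{n/m}+2K\sqrt{m/n}\right).$$
Take $m=\lceil n\delta/K\rceil\le n$. Since $K\le2\sqrt n$, we have $n\delta/K\ge1/2$, and hence $m\le2n\delta/K$. The bound is therefore at most $\sqrt3\,(4+2\sqrt2)\sqrt{K\delta}\le12\sqrt{K\delta}$. ∎

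If such a class is Donsker and $\sqrt n\,\xi(n)=O(n^{-\eta})$, the expected diameter is $O(n^{-\min(\eta/2,\,1/4)})$. For comparison, Theorem 13 of Caponnetto and Rakhlin (2006) gives every exponent below $\min(\alpha,\eta)/(3(2V+1))$. It assumes covering numbers of order $\epsilon^{-V}$ and a Komlós–Major–Tusnády coupling at rate $n^{-\alpha}$. Theorem 6 needs neither assumption, although it is restricted to countable, bounded classes.

## 5. Conclusions

The stability of almost-ERM over Donsker classes comes from comparing two sample sizes. With $m$ new points, the choice between two almost-minimizers lowers the total loss by an amount of order $\sqrt m$ times their distance. Since the expected minimum of the empirical error cannot fall, this gain must be offset by the tolerance, $(n+m)\xi$, and by overfitting to the first sample, which contributes $O(m/\sqrt n)$. When $m$ is a small fraction of $n$ and $\xi=o(n^{-1/2})$, both are small compared with $\sqrt m$, so the distance must be small.

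## Appendix A.

We include the classical proof of Proposition 2(iii); see Ledoux and Talagrand (1991, Chapter 10).

**Proof [Proposition 2(iii)]** Write $|x|_0=\sup_{f\in\mathcal F_0}|x(f)|$. Let $Y_n$ be the difference of two independent copies of $\nu_n$. The finite random variables $|\nu_n|_0$ converge in law, so there is $a>0$ with $\Pr(|Y_n|_0>a)\le1/4$ for all $n$.

Let $Y^1,\ldots,Y^k$ be independent copies of $Y_n$. They are symmetric, so Lévy's inequality holds:
$$\Pr\Big(\max_j|Y^j|_0>u\Big)\le2\Pr\Big(\Big|\sum_jY^j\Big|_0>u\Big).$$
Indeed, condition on the first index $j$ with $|Y^j|_0>u$. Reversing the signs of all the other summands preserves the conditional law, and at least one of the two resulting sums has norm greater than $u$.

The sum $\sum_jY^j$ has the law of $\sqrt k\,Y_{nk}$. Taking $u=a\sqrt k$ and $p=\Pr(|Y_n|_0>a\sqrt k)$, we get $1-(1-p)^k\le1/2$, and hence $p\le1/k$. Jensen's inequality and the choices $k=j^2$ now give
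$$R_n(\mathcal F_0)\le\mathbb E|Y_n|_0\le a\sum_{j\ge0}\Pr(|Y_n|_0>aj)\le a\Big(1+\sum_{j\ge1}j^{-2}\Big)\le3a .$$
∎
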